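\documentclass[aps,pra,onecolumn,amsmath,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mcl}{M_{\mathrm{cl}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Adiabatic reverse annealing cannot beat message passing at recovering a planted $p$-spin state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adiabatic reverse annealing (ARA) uses a guess at the solution of a problem to steer around discontinuous phase transitions.
We ask whether this can give a quantum advantage in a problem with a hard phase, the planted $p$-spin glass with odd $p\ge3$.
The guess is an independently corrupted copy of the planted state, and success is measured by the overlap with that state.
From the same guess, classical message passing reaches an explicit overlap $\Mcl$ in linear time.
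We exclude the countably many disorder strengths $J$ at which its fixed point jumps.
For $J<(2\ln2)^{-1/2}$, we prove that with high probability every ARA path whose final ground state exceeds $\Mcl$ by a fixed amount has an exponentially small gap.
The path may be tailored to the instance, provided it stays away from the conventional-annealing edge of the phase diagram.
If arbitrarily weak random fields and pair couplings are added to the problem, the conclusion extends to every continuous few-body driver that starts from single-spin fields and depends only on the guess, stoquastic or not.
Non-adiabatic protocols whose driver depends only on the guess also cannot exceed $\Mcl$, for runtimes up to a small multiple of $\ln N$.
The proofs use neither replicas nor a static ansatz.
\end{abstract}

\maketitle

\section{Introduction} \label{sec:introduction}

Quantum annealing seeks low-energy states of a classical Hamiltonian $H_0$ on $N$ spins by following the ground state of a slowly changing quantum Hamiltonian.
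Its best-known obstacle is a discontinuous phase transition, at which the gap is typically exponentially small in $N$~\cite{Bapst}.
Adiabatic reverse annealing (ARA)~\cite{Perdomo,Ohkuwa} tries to go around such transitions with the help of a ``marked state'' $a\in\{\pm1\}^N$, a guess at the answer.
It uses
\begin{equation} \label{eq:ARA}
H(s,\lambda)=sH_0-\Gamma\sum_j\hat\sigma_j^x-b\sum_ja_j\hat\sigma_j^z,\qquad \Gamma=(1-s)\lambda,\quad b=(1-s)(1-\lambda),
\end{equation}
along a path in the unit square from $s=0$ to $s=1$.
The edge $\lambda=1$ is conventional annealing, in which $a$ plays no part.

A good enough guess does open a path free of transitions in the ferromagnetic $p$-spin model~\cite{Ohkuwa}.
Replica-symmetric calculations in the static approximation find the same in disordered decoding problems~\cite{AraiCDMA,AraiSourlas}.
But the guess helps classical algorithms too.
Baldwin~\cite{Baldwin} made this point by introducing simulated reverse annealing (SRA), which drops the transverse field from Eq.~\eqref{eq:ARA} and runs Metropolis dynamics at temperature $T=(1-s)\lambda$.
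Scanning a family of models without disorder, he found no case in which ARA succeeds and SRA fails.
He left open what happens in hard problems, and suggested mean-field spin glasses as a place to look.

Here we add Gaussian disorder to the model of Ref.~\cite{Baldwin} and hide its ferromagnetic state.
The result is the planted $p$-spin glass, also known as a Sourlas code or a spiked tensor model~\cite{Sourlas,MontanariRichard}.
When the guess is poor, no efficient way of recovering the hidden state is known.
As in Ref.~\cite{Baldwin}, we judge a protocol by its final magnetization, which is now the overlap with the hidden state.
Our classical competitor is approximate message passing (AMP)~\cite{MontanariRichard,Lesieur}, which reaches a magnetization $\Mcl$ in time linear in the number of couplings.

We prove three bounds, each at exactly this classical value.
They exclude the disorder strengths at which the AMP fixed point jumps.
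\begin{itemize}
\item For disorder strength below $(2\ln2)^{-1/2}$, every ARA path that ends above $\Mcl$ and keeps away from the edge $\lambda=1$ has an exponentially small gap (Theorem~\ref{thm:ARA}). Thus whenever such a path keeps the gap open, a linear-time classical algorithm does at least as well.
\item With arbitrarily weak random fields and pair couplings present, the same bound holds for general few-body drivers built from the guess. These include conventional annealing, non-stoquastic catalysts and inhomogeneous fields (Theorem~\ref{thm:general}).
\item Without any assumption of adiabaticity, no driver built from the guess gets above $\Mcl$ within time $c\ln N$ (Theorem~\ref{thm:dynamics}).
\end{itemize}

Several earlier results are close in spirit.
AMP is optimal among classical first-order methods with a fixed number of iterations in matrix and regression models~\cite{CMW,MontanariWu}.
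Zhou, Basso and Mei~\cite{Zhou} compared fixed-depth QAOA with power iteration on spiked tensors, rigorously at depth one and heuristically beyond.
Bandeira \emph{et al.}~\cite{Bandeira} derived classical free energy barriers from an annealed Franz--Parisi criterion.
Replica calculations and simulations suggest that glassiness keeps classical sampling algorithms from matching message passing~\cite{Antenucci,Angelini}.
None of these bounds a quantum gap at the AMP threshold.
Some restriction on the problem is necessary, since adiabatic optimization has a superpolynomial advantage on specially built oracle instances~\cite{Zheng}.

We do not solve the quantum spin glass.
Instead we find a coordinate along which its free energy landscape has a barrier at a fixed position, whatever the source of the fluctuations.
The idea of studying a landscape after conditioning on the AMP iterates comes from Celentano's work on the TAP free energy~\cite{Celentano}, and rests on Bolthausen's conditioning technique~\cite{Bolthausen}.

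Section~\ref{sec:models} defines the model and the classical benchmark.
Section~\ref{sec:landscapes} describes the barrier.
Section~\ref{sec:limits} derives the three theorems, first from thermodynamics and then from dynamics, and Sec.~\ref{sec:conclusion} lists what remains open.
Three appendices prove the supporting statements.

\section{Models} \label{sec:models}

Fix an odd $p\ge3$, $J>0$, $\alpha\in[0,1]$ and $x\in(0,1/2)$.
The planted state $\xi\in\{\pm1\}^N$ is uniformly random.
The marked state $a$ is obtained by flipping each $\xi_j$ independently with probability $x$.
Let $G$ be an independent order-$p$ tensor with $N^p$ independent standard Gaussian entries.
For a configuration $\sigma$ and an order-$p$ tensor $K$, write
\begin{equation}
M(\sigma)=\frac{\xi\cdot\sigma}{N},\qquad A(\sigma)=\frac{a\cdot\sigma}{N},\qquad K[\sigma]=N^{-(p-1)/2}\langle K,\sigma^{\otimes p}\rangle .
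\end{equation}
Note that $|K[\sigma]|\le\sqrt N\|K\|$ in the Euclidean norm.
We identify functions of $\sigma$ with diagonal operators.
The target Hamiltonian is
\begin{equation} \label{eq:H0}
H_0=-NM^p-\alpha NA^p-JG[\sigma]=-JY[\sigma]-\alpha NA^p,\qquad Y=G+\frac{\xi^{\otimes p}}{JN^{(p-1)/2}} .
\end{equation}
At $J=0$ the first expression is the two-pattern model of Ref.~\cite{Baldwin} in a random gauge.
An algorithm is given $Y$, $a$ and the parameters, but not $\xi$.

We write ``w.h.p.''\ for ``with probability tending to one as $N\to\infty$''.
Positive constants $c,C$ do not depend on $N$ and may change from line to line.
Each $G[\sigma]$ has variance $N$, so w.h.p.\ $\max_\sigma|G[\sigma]|\le(\sqrt{2\ln2}+o(1))N$ and $\|H_0\|\le CN$.
The standard Gaussian and concentration inequalities used below can be found in Ref.~\cite{BLM}.

The classical benchmark is defined through a one-spin problem.
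Suppose $\xi_1$ is observed through $a_1$ and through $y=\gamma\xi_1+\sqrt\gamma\,g$, with $g$ standard Gaussian.
Its posterior mean is $\mathsf m_\gamma=\tanh(\kappa a_1+y)$, where $\kappa=\operatorname{artanh}(1-2x)$.
Put $q(\gamma)=\E\,\mathsf m_\gamma^2$.
Then $q(0)=(1-2x)^2$ and $q'(\gamma)=\E(1-\mathsf m_\gamma^2)^2\in(0,1]$~\cite{Guo}.
The sequence
\begin{equation} \label{eq:SE}
\gamma_0=0,\qquad \gamma_{l+1}=p\,q(\gamma_l)^{p-1}/J^2
\end{equation}
increases strictly to the smallest fixed point $\gamma_*(J)$.
We define
\begin{equation}
\Mcl=\Mcl(J)=\E\,|\mathsf m_{\gamma_*(J)}| .
\end{equation}

\begin{proposition} \label{prop:AMP}
For every $\epsilon>0$, a classical algorithm using $O(N^p)$ arithmetic operations outputs a configuration with $M\ge\Mcl-\epsilon$ w.h.p.
\end{proposition}

This is the usual state evolution of AMP~\cite{MontanariRichard,Lesieur}.
We include a short proof in Appendix~\ref{app:AMP} because we need its construction.

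The function $\gamma_*(J)$ is monotone, so it has at most countably many jumps.
\emph{From now on we assume that $\gamma_*$ is continuous at $J$.}

Both easy and hard regimes occur.
As $J\to0$, $\Mcl\to1$ for every $x<1/2$.
On the other hand, put $r=(1-2x)^2$ and suppose $p(p-1)(2r)^{p-2}<J^2$.
Since $q(\gamma)\le r+\gamma$, the map in Eq.~\eqref{eq:SE} is a contraction of $[0,r]$.
So the continuity assumption holds and $\Mcl\le\sqrt{2r}$.
Meanwhile, for $\alpha=0$, comparison with $\sigma=\xi$ shows that the ground state of $H_0$ has $M^p\ge1-J\sqrt{2\ln2}-o(1)$.
For example, at $p=3$, $J=1/2$, $x=0.45$ and $\alpha=0$, the ground state has $M>0.74$ while $\Mcl<0.15$.

\section{Free energy landscapes} \label{sec:landscapes}

The magnetization is an awkward coordinate for locating a barrier, because the barrier moves with $s$ and $\lambda$.
We use instead the overlap with the part of $\xi$ that message passing has not learned.

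Call a disorder strength $J_1$ \emph{stable} if the slope of Eq.~\eqref{eq:SE} at its smallest fixed point $\gamma_*=\gamma_*(J_1)$ satisfies
\begin{equation} \label{eq:stable}
\theta\equiv p(p-1)\,q(\gamma_*)^{p-2}q'(\gamma_*)/J_1^2<1 .
\end{equation}
Almost every $J_1$ is stable.
Indeed, $\gamma_*$ is the first point at which $\Theta(\gamma)=pq(\gamma)^{p-1}/\gamma$ falls to $J_1^2$, so $\Theta'(\gamma_*)\le0$.
By Sard's theorem the inequality is strict for almost every $J_1$, and this is Eq.~\eqref{eq:stable}.

Given $\epsilon\in(0,1)$, we fix a stable $J_1<J$ with $\Mcl(J_1)<\Mcl(J)+\epsilon/4$.
We split the disorder into independent parts, $JG=J_1G_1+J_2G_2$ with $J_2^2=J^2-J_1^2$.
Running an idealized form of message passing on the less noisy instance built from $G_1$ gives the following decomposition, proved in Appendix~\ref{app:AMP}.

\begin{lemma} \label{lem:decomp}
On an enlarged probability space there is a $\sigma$-field $\cG$, with respect to which $a$ is measurable, such that the $\xi_j$ are independent given $\cG$.
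Put
\begin{equation}
m=\E[\xi\,|\,\cG],\qquad v=\xi-m,\qquad \mu(\sigma)=\frac{m\cdot\sigma}N,\qquad d(\sigma)=\frac{v\cdot\sigma}N .
\end{equation}
Then
\begin{equation} \label{eq:decomp}
\begin{gathered}
JY[\sigma]=E^0(\sigma)+NR(\sigma)+J_1K[\sigma],\\
E^0=E_{\cG}+J_1\big((1-\Pi)G'\big)[\sigma]+J_2G_2[\sigma],\qquad R=(\mu+d)^p-\mu^p-\beta d ,
\end{gathered}
\end{equation}
with the following properties.
\begin{enumerate}
\item[(i)] The functions $E_{\cG}(\sigma)$ and $\beta(\sigma)$ and the orthogonal projector $\Pi$ are $\cG$-measurable, and $\Pi$ has rank $O(N\ln N)$.
\item[(ii)] $G'$ and $G_2$ are standard Gaussian tensors, independent of each other and of $(\cG,\xi)$. The tensor $K$ is determined by $(\cG,\xi)$, and $\E\|K\|\le C$.
\item[(iii)] W.h.p.\ $\max_\sigma|\beta-p\mu^{p-1}|\le CN^{-1/16}$, and the averages over $j$ of $|m_j|$, $m_j^2$ and $(1-m_j^2)^2$ are within $o(1)$ of $\Mcl(J_1)$, $q(\gamma_*)$ and $q'(\gamma_*)$, where $\gamma_*=\gamma_*(J_1)$.
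\end{enumerate}
\end{lemma}

Since $M=\mu+d$, part (iii) gives, w.h.p.,
\begin{equation} \label{eq:Md}
M(\sigma)\le\Mcl+\epsilon/4+d(\sigma)\qquad\text{for all }\sigma .
\end{equation}
To beat message passing, a protocol must therefore carry $d$ from zero to a positive value.

We now define the landscape.
For a Hamiltonian $H$ and a set $S$ of configurations, let $H_S$ be the submatrix of $H$ indexed by $S$, and put $F_S=-T\ln\operatorname{Tr}e^{-H_S/T}$.
At $T=0$ this means the lowest eigenvalue of $H_S$, and $F_\emptyset=+\infty$.
We write $F$ for the unrestricted value.
By eigenvalue interlacing, enlarging $S$ cannot increase $F_S$.
A \emph{cell} is a set
\begin{equation}
\cC=\{\sigma:\ |A-A_1|\le h,\ |\mu-\mu_1|\le h,\ |d-d_1|\le h\},
\end{equation}
where $A_1,\mu_1\in[-1,1]$ and $0<h\le d_1^3$ are fixed independently of $N$.

We also consider the problem with weak extra disorder of fixed strength $\delta>0$,
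\begin{equation} \label{eq:Hdelta}
H_0^\delta=H_0-\delta\sum_jz_j\sigma_j-\frac{\delta}{\sqrt N}\sum_{i,j}W_{ij}\sigma_i\sigma_j ,
\end{equation}
where the $z_j$ and $W_{ij}$ are new independent standard Gaussians.

\begin{proposition} \label{prop:barrier}
For each $\eta_0>0$ there are $c_1,\bar d>0$ with the following property.
Let $s>0$ and $T\ge0$, and let $H=sH_0+D$, where $D$ is any Hermitian operator on the spins that depends on the instance only through $a$.
Then each cell with $d_1\le\bar d$ and $\max(|A_1|,|\mu_1|)\ge\eta_0$ satisfies
\begin{equation} \label{eq:barrier}
F_{\cC}\ge F+c_1s\,d_1^2N\qquad\text{w.h.p.}
\end{equation}
With $H_0^\delta$ in place of $H_0$, the same holds with no condition on $A_1$ and $\mu_1$, and with constants that depend on $\delta$.
\end{proposition}

The constants depend on neither $D$ nor $T$.
The barrier is thus present for quantum fluctuations, thermal fluctuations, or both at once.

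The proof is in Appendix~\ref{app:barrier}, but the reason is simple.
By Lemma~\ref{lem:decomp}, the force that is linear in $d$ cancels.
The leading reward for aligning with $v$ is $N\binom p2\mu^{p-2}d^2$, which is a rank-one perturbation of the remaining Gaussian couplings.
At small $d$ we may replace $v$ by a symmetric random vector with the same variances.
Equation~\eqref{eq:stable} then says that the perturbation is too weak to be detected from the couplings, and this stays true if we strengthen it slightly.
An undetectable perturbation cannot change any free energy density.
So the cost of reaching a small $d$ is at least the strengthened reward, which is strictly more than the true one.

For $H_0$ itself, Proposition~\ref{prop:barrier} omits configurations that have lost all memory of the guess.
These are disfavored for a different reason.
Suppose $J<(2\ln2)^{-1/2}$, fix $s_1$ with $(2-J\sqrt{2\ln2})^{-1}<s_1<1$, and for $\eta\in(0,1)$ define
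\begin{equation}
\mathcal R_\eta=\{(s,\lambda)\in[0,1]^2:\ \lambda\le1-\eta\ \text{ or }\ s\ge s_1\}.
\end{equation}
Every continuous path that has $\lambda<1$ whenever $s<1$ lies in some $\mathcal R_\eta$.
This includes all the paths used in Ref.~\cite{Baldwin}.

\begin{lemma} \label{lem:memory}
Let $J<(2\ln2)^{-1/2}$ and $\eta\in(0,1)$.
There is $\eta_1>0$ such that at each point of $\mathcal R_\eta$, for both ARA and SRA, the set $\mathcal N=\{|A|\le\eta_1,\ |M|\le\eta_1\}$ satisfies $F_{\mathcal N}\ge F+\eta_1N$ w.h.p.
\end{lemma}

We prove this in Appendix~\ref{app:memory}.

\section{Limits of reverse annealing} \label{sec:limits}

\subsection{Thermodynamics} \label{subsec:thermodynamics}

Below, $\langle\,\cdot\,\rangle$ denotes the ground-state average for ARA and the Gibbs average for SRA.
A degenerate ground state counts as a vanishing gap.

\begin{theorem} \label{thm:ARA}
Let $J<(2\ln2)^{-1/2}$ be a point of continuity of $\gamma_*$.
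For all $\epsilon,\eta\in(0,1)$ there is $c>0$ such that w.h.p.\ the following holds simultaneously for all continuous paths in $\mathcal R_\eta$ that start at $s=0$.
If $\langle M\rangle\ge\Mcl+\epsilon$ at the end of the path, then the gap of $H(s,\lambda)$ is at most $e^{-cN}$ somewhere along it.

The same holds for SRA along paths with $T>0$, with the spectral gap of the single-spin Metropolis chain in place of the energy gap.
\end{theorem}

\begin{proof}
We use a constant $L$ such that $H$ connects configurations that differ in at most $L$ spins, and $\sum_{\sigma'\ne\sigma}|H_{\sigma\sigma'}|\le LN$.
For ARA, $L=1$.

\emph{Step 1: a slab of high free energy.}
Take $\eta_1$ from Lemma~\ref{lem:memory}, and apply Proposition~\ref{prop:barrier} with $\eta_0=\eta_1/2$.
Fix $0<d_0\le\min(\bar d/2,\eta_1/8,\epsilon/6)$ and let
\[
B=\{\sigma:\ d_0\le d(\sigma)\le2d_0\}.
\]
Cover $B$ by finitely many cells with $h=d_0^3$, centered on a grid of spacing at most $h/2$ in $[-1,1]^2\times[d_0,2d_0]$.
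Each cell either meets the hypothesis of Proposition~\ref{prop:barrier} or is contained in $\mathcal N$.

On the event $\|H_0\|\le CN$, the functions $F_S/N$ are Lipschitz in $(s,\lambda)$, uniformly over nonempty $S$.
So it suffices to apply the two results on a finite net of parameters.
We conclude that for each $s_0>0$ there is $c_2>0$ such that, w.h.p.,
\begin{equation} \label{eq:allcells}
F_{\cC}\ge F+2c_2N\quad\text{for all these cells and all }(s,\lambda)\in\mathcal R_\eta\text{ with }s\ge s_0 .
\end{equation}

\emph{Step 2: the path starts below the slab.}
Let $s\le1/2$ and $0<\nu\le1/16$.
Concavity of the free energy gives
\begin{equation} \label{eq:concave}
\nu N\langle d\rangle\le F(H)-F(H-\nu\,v\cdot\sigma).
\end{equation}
Deleting $sH_0$ from both Hamiltonians changes the right side by at most $CsN$.
What remains is $\sum_j[\phi(ba_j)-\phi(ba_j+\nu v_j)]$, where $\phi(y)=-\sqrt{y^2+\Gamma^2}$ for ARA and $\phi(y)=-T\ln2\cosh(y/T)$ for SRA.

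Either $(1-s)\lambda\ge1/4$ or $b\ge1/4$, and in both cases $|\phi''|\le8$ on the intervals concerned.
The first-order term of the sum is at most $\nu|a\cdot v|$, which is $o(N)$ w.h.p.\ because the $v_j$ are independent and centered given $\cG$.
Hence $\langle d\rangle\le Cs/\nu+C\nu+o(1)$.
We choose $\nu$ and then $s_0$ so that, w.h.p., $\langle d\rangle\le d_0/2$ whenever $s\le s_0$.

\emph{Step 3: the state must straddle the slab.}
We may assume that the ARA ground state is unique all along the path.
Then $\pi=\langle\mathbf 1\{d\le3d_0/2\}\rangle$ varies continuously, as it also does for SRA.

At the end of the path, Eq.~\eqref{eq:Md} gives $\langle d\rangle\ge3\epsilon/4$, so $s>s_0$ there.
It also shows that $M\le\Mcl+\epsilon/2$ when $d\le3d_0/2$, so $1-\pi\ge\epsilon/2$ there.
At the last point with $s=s_0$, the bounds $\langle d\rangle\le d_0/2$ and $d\ge-2$ give $\pi\ge d_0/3$.
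By continuity there is a point with $s\ge s_0$ at which
\begin{equation} \label{eq:straddle}
\pi(1-\pi)\ge\epsilon d_0/6 .
\end{equation}
We work at this point from now on.

For SRA we are done.
By Eq.~\eqref{eq:allcells} and $T\le1$, the Gibbs weight of $B$ is at most $Ce^{-2c_2N}$.
Every spin flip that crosses $d=3d_0/2$ starts in $B$.
The indicator of $\{d\le3d_0/2\}$ therefore has exponentially small Dirichlet form, while its variance is bounded below by Eq.~\eqref{eq:straddle}.

\emph{Step 4: the quantum gap.}
We use standard localization arguments~\cite{Cycon}; see Ref.~\cite{CrossonBowen} for related bottleneck bounds.
Choose Lipschitz functions $\chi_i$ of $(A,\mu,d)$, each supported in one cell, with $\sum_i\chi_i^2=1$ on $B$.
For a unit vector $\Phi$ supported in $B$,
\[
\sum_i\langle\chi_i\Phi|H|\chi_i\Phi\rangle-\langle\Phi|H|\Phi\rangle=-\frac12\sum_{\sigma,\sigma'}\overline{\Phi(\sigma)}H_{\sigma\sigma'}\Phi(\sigma')\sum_i\big(\chi_i(\sigma)-\chi_i(\sigma')\big)^2=O(1/N).
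\]
So Eq.~\eqref{eq:allcells} gives $F_B\ge F+c_2N$.

Let $\Psi$ be the ground state, and write $w(S)=\sum_{\sigma\in S}|\Psi(\sigma)|^2$.
For any real function $f$, the eigenvalue equation gives
\begin{equation} \label{eq:commutator}
\langle f\Psi|H-F|f\Psi\rangle=-\frac12\sum_{\sigma,\sigma'}\overline{\Psi(\sigma)}H_{\sigma\sigma'}\Psi(\sigma')\big(f(\sigma)-f(\sigma')\big)^2 .
\end{equation}
A matrix element of $H$ changes $v\cdot\sigma$ by at most $4L$.
For a constant $\ell\ge4L$, define $B_n=\{|v\cdot\sigma-3d_0N/2|\le n\ell\}$.
Let $f$ equal $1$ on $B_n$, vanish outside $B_{n+1}$, and interpolate linearly in $v\cdot\sigma$.
As long as $B_{n+1}\subset B$, Eq.~\eqref{eq:commutator} yields
\[
c_2N\,w(B_n)\le\tfrac12LN(4L/\ell)^2\,w(B_{n+2}).
\]
For $\ell$ large enough this says $w(B_n)\le w(B_{n+2})/2$.
We can iterate a number of times proportional to $N$, so $w(B_1)\le e^{-c_3N}$.

Finally take $f=\mathbf 1\{d\le3d_0/2\}$ in Eq.~\eqref{eq:commutator}.
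The left side is at least the gap times $\pi(1-\pi)$, and the right side is at most $LNw(B_1)$.
Equation~\eqref{eq:straddle} completes the proof.
\end{proof}

The specific form of Eq.~\eqref{eq:ARA} entered only through Step 2 and Lemma~\ref{lem:memory}.
The weak extra disorder of Eq.~\eqref{eq:Hdelta} makes that lemma unnecessary, and so gives a much broader statement.

\begin{theorem} \label{thm:general}
Let $J>0$ be a point of continuity of $\gamma_*$, and fix $\delta>0$ and $L\ge1$.
Consider $H(t)=s(t)H_0^\delta+D(t)$ for $t\in[0,1]$.
Here $s$ is a fixed continuous function with $s(0)=0$ and $s(t)>0$ for $t>0$.
Suppose that $D(t)$ depends on the instance only through $a$, and that:
\begin{enumerate}
\item[(a)] $D(t)$ flips at most $L$ spins at a time, and its off-diagonal absolute row sums are at most $LN$;
\item[(b)] $t\mapsto D(t)/N$ is continuous in operator norm, uniformly in $N$ and $a$;
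\item[(c)] $D(0)=-\sum_j\mathbf n_j\cdot\hat{\boldsymbol\sigma}_j$ for unit vectors $\mathbf n_j\in\mathbb R^3$.
\end{enumerate}
For each $\epsilon\in(0,1)$ there is $c>0$ such that, w.h.p., either $\langle M\rangle<\Mcl+\epsilon$ at $t=1$ or the minimum gap is at most $e^{-cN}$.
\end{theorem}

\begin{proof}
Take $d_0=\min(\bar d/2,\epsilon/6)$.
Proposition~\ref{prop:barrier} now applies to every cell covering $B$.
By (b) and a finite net, Eq.~\eqref{eq:allcells} holds on $[t_0,1]$ for any fixed $t_0>0$.

In Step 2, replace $H(t)$ by $D(0)$.
This changes the right side of Eq.~\eqref{eq:concave} by at most $2\|H(t)-D(0)\|$, which is an arbitrarily small multiple of $N$ for $t\le t_0$ if $t_0$ is small.
What remains is
\[
\sum_j\big(\|\mathbf n_j+\nu v_j\mathbf e_z\|-1\big)\le\nu\sum_jn_j^zv_j+2\nu^2N ,
\]
and the sum on the right is $o(N)$ w.h.p.
So we can again arrange $\langle d\rangle\le d_0/2$ for $t\le t_0$.
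Steps 3 and 4 are unchanged, as they did not use the signs of the matrix elements.
\end{proof}

\subsection{Dynamics} \label{subsec:dynamics}

A small gap says nothing about protocols that leave the ground state.
Reference~\cite{Baldwin} studied the dynamics directly, taking $N\to\infty$ before the runtime $\tau\to\infty$.
The next result covers that limit for all schedules, including those on the edge $\lambda=1$.

\begin{theorem} \label{thm:dynamics}
Let $J>0$ be a point of continuity of $\gamma_*$, and let $\epsilon\in(0,1)$.
Evolve the spins, together with any finite number of ancillas, under $s(t)H_0+D(t)$ with $|s(t)|\le1$ for a time $\tau\le(\ln N)/(200p^2)$.
The initial state and the Hermitian operators $D(t)$ are arbitrary, except that they depend on the instance only through $a$.
Then the configuration measured at the end has $M\le\Mcl+\epsilon$ w.h.p.
\end{theorem}

\begin{proof}
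This is a hybrid argument of the kind used for quantum search~\cite{BBBV}, applied to the unlearned vector $v$.
By Eq.~\eqref{eq:Md}, it suffices to show that the final average of $d^2$ tends to zero in probability.

First omit the term $J_1K[\sigma]$ from Eq.~\eqref{eq:decomp}.
Condition on $(\cG,G',G_2)$, and assume the event in Lemma~\ref{lem:decomp}(iii).
The evolving state $\Psi$ then depends on $v$ only through $NR$.
A superscript $(j)$ will mean that $v_j$ has been replaced by an independent copy.
Define
\[
\varrho(t)^2=\E\langle\Psi|d^2|\Psi\rangle,\qquad \Xi(t)^2=\frac1N\sum_j\E\|\Psi-\Psi^{(j)}\|^2 .
\]

Resampling changes $d$ by at most $2/N$, and $\partial_dR=p(\mu+d)^{p-1}-\beta$.
Hence $N|R-R^{(j)}|\le2p^2|d|+CN^{-1/16}$ for every $\sigma$.
Duhamel's formula and Minkowski's inequality give
\begin{equation} \label{eq:Duhamel}
\Xi(t)\le\int_0^t\big(2p^2\varrho(t')+CN^{-1/16}\big)\,\mathrm dt' .
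\end{equation}

In the other direction, put $X_j=\langle\Psi|\sigma_jd|\Psi\rangle$, so that $\varrho^2=N^{-1}\sum_j\E\,v_jX_j$.
Since $X_j^{(j)}$ is independent of the centered variable $v_j$, we may replace $X_j$ by $X_j-X_j^{(j)}$.
We have $|v_j|\le2$ and
\[
|X_j-X_j^{(j)}|\le\|\Psi-\Psi^{(j)}\|\big(\|d\,\Psi\|+\|d^{(j)}\Psi^{(j)}\|\big)+2/N .
\]
The Cauchy--Schwarz inequality gives $\varrho^2\le4\varrho\,\Xi+4/N$, and so $\varrho\le4\Xi+2N^{-1/2}$.
Together with Eq.~\eqref{eq:Duhamel} and Gr\"onwall's inequality, this yields $\varrho(\tau)\le CN^{-1/16}e^{8p^2\tau}\to0$.

Restoring $J_1K[\sigma]$ amounts to shifting $G_2$ by $(J_1/J_2)K$, which is independent of $G_2$.
By Cauchy--Schwarz, this shift raises the conditional probability of an event from $P$ to at most $\exp[J_1^2\|K\|^2/(2J_2^2)]\sqrt P$.
Since $\E\|K\|\le C$, convergence in probability is preserved.
\end{proof}

\section{Conclusion} \label{sec:conclusion}

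In the planted $p$-spin glass, and under the hypotheses of Theorem~\ref{thm:ARA}, a guess that lets ARA reach a given magnetization with a subexponentially small gap lets a linear-time classical algorithm reach it too.
Reference~\cite{Baldwin} argued from solvable models that the origin of the fluctuations in reverse annealing is unimportant.
Proposition~\ref{prop:barrier} gives a rigorous counterpart in a spin glass.
Its barrier is set by the statistics of the couplings, and its lower bound is the same for every driver and every temperature.

Several questions remain.
We have compared overlaps with the planted state, and have not given a classical algorithm for the exact ground state of $H_0$.
Our marked state is independent of the disorder given $\xi$, which need not be true of a guess produced by an earlier optimization run.
We have not excluded non-adiabatic protocols that run for longer than logarithmic time.
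For $H_0$ without the extra disorder, the gap bound omits the edge $\lambda=1$.
Finally, ARA and SRA obey the same ceiling, but either may stop well short of it, and we do not know which comes closer.

\appendix

\section{Message passing and conditioning} \label{app:AMP}

We use an orthogonalized form of message passing, in the spirit of Refs.~\cite{Bolthausen,MontanariWu}.
Write $\Delta_l=\gamma_{l+1}-\gamma_l>0$.

\subsection{Orthogonal measurements}

For a vector $e$ and a symmetric tensor $f$ of order $p-1$, let $\iota(e,f)$ be $p^{-1/2}$ times the sum of the $p$ tensors that have $e$ in one slot and $f$ in the others.
Given vectors $m_0,m_1,\ldots$, define
\[
t_l=\frac{\sqrt p}{J}\Big(\frac{m_l}{\sqrt N}\Big)^{\otimes(p-1)},\qquad t_{-1}=0 .
\]
Let $f_0,f_1,\ldots$ be their Gram--Schmidt orthonormalization, with $f_l=0$ in case of linear dependence.
Let $P_l$ project onto the span of $m_0,\ldots,m_l$, and define the linear map
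\begin{equation}
I_le=\iota\big((1-P_l)e,f_l\big).
\end{equation}
For $n\le l$, contracting $(1-P_l)e$ with any slot of $f_n$ gives zero.
Therefore $I_l^\top I_n=0$ for $n<l$, and $I_l^\top I_l=1-P_l$ unless $f_l=0$.
In particular $\Pi_l=\sum_{n<l}I_nI_n^\top$ is an orthogonal projector.

Take fresh standard Gaussian vectors $\tilde g_l$ and set
\begin{equation} \label{eq:g}
g_l=I_l^\top G+(1-I_l^\top I_l)\tilde g_l,\qquad\text{so that}\qquad\Pi_lG=\sum_{n<l}I_ng_n .
\end{equation}
Suppose each $m_l$ is a function of $(\xi,a,g_0,\ldots,g_{l-1})$.
Then, given those variables, $(1-\Pi_l)G$ is standard Gaussian on the range of $1-\Pi_l$.
This follows by induction, because $I_l$ is then fixed and orthogonal components of a standard Gaussian are independent.
Hence the $g_l$ are independent standard Gaussian vectors, independent of $(\xi,a)$.

The \emph{ideal iterates} are
\begin{equation} \label{eq:ideal}
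\bar y_0=0,\qquad\bar y_{l+1}=\bar y_l+\Delta_l\xi+\sqrt{\Delta_l}\,g_l,\qquad\bar m_l=\tanh(\kappa a+\bar y_l).
\end{equation}
Their coordinates are independent and identically distributed.
Given $a,\bar y_1,\ldots,\bar y_l$, the $\xi_j$ are independent with means $\bar m_{l,j}$.
Consequently
\begin{equation} \label{eq:overlaps}
\E\,\bar m_{l,j}\bar m_{n,j}=q(\gamma_{\min(l,n)}),\qquad\E\,\bar m_{l,j}\xi_j=q(\gamma_l).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:AMP}}

The algorithm sets $y_0=0$ and iterates
\[
m_l=\tanh(\kappa a+y_l),\qquad y_{l+1}=y_l+\Delta_lm_l+\sqrt{\Delta_l}\,I_l^\top Y .
\]
After a fixed number $k\ge1$ of steps it outputs $\operatorname{sign}(m_k)$.
Each step takes $O(N^p)$ operations.
Since $I_l^\top G=I_l^\top I_lg_l$, each $m_l$ is a function of $(\xi,a,g_0,\ldots,g_{l-1})$, as required above.

We show by induction that $\|y_l-\bar y_l\|=o(\sqrt N)$ in probability.
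If this holds up to $l$, the normalized overlaps of $\xi,m_0,\ldots,m_l$ converge to the values in Eq.~\eqref{eq:overlaps}.
The limiting Gram matrices of the $m_n$ and of the $t_n$ are nonsingular, because $q(\gamma_n)$ is positive and strictly increasing.
It follows that $P_l\xi=m_l+o(\sqrt N)$ and $f_l=(t_l-t_{l-1})/\sqrt{\Delta_l}+o(1)$.
Thus
\[
I_l^\top Y=I_l^\top G+\frac{\sqrt p}J\big\langle f_l,(\xi/\sqrt N)^{\otimes(p-1)}\big\rangle(1-P_l)\xi=g_l+\sqrt{\Delta_l}\,(\xi-m_l)+o(\sqrt N),
\]
which completes the induction.

The coordinates of $\bar y_k$ have a density.
So the magnetization of the output converges to $\E\,\xi_1\operatorname{sign}(\mathsf m_{\gamma_k})=\E|\mathsf m_{\gamma_k}|$.
This tends to $\Mcl$ as $k\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:decomp}}

Apply the construction with $(J_1,G_1)$ in place of $(J,G)$, and take $m_l=\bar m_l$ exactly.
By Eq.~\eqref{eq:stable}, $\Delta_l$ decays geometrically.
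Let $k$ be the first index with $\Delta_k\le N^{-1/8}$.
Then $k\to\infty$ and $k=O(\ln N)$.
Let $\cG$ be generated by $a,\bar y_1,\ldots,\bar y_k$, so that $m=m_k$.
Put $\Pi=\Pi_k$ and $G'=(1-\Pi)G_1+\Pi G''$, with $G''$ a fresh standard Gaussian tensor.
Then $G'$ is standard Gaussian and independent of $(\cG,\xi,G_2)$.

By Eq.~\eqref{eq:ideal}, $g_l+\sqrt{\Delta_l}\,v$ is $\cG$-measurable for $l<k$.
So Eq.~\eqref{eq:g} gives, for a $\cG$-measurable tensor $K_{\cG}$,
\[
G_1=K_{\cG}+(1-\Pi)G'-\iota(v,f)+K,\qquad f=\sum_{l<k}\sqrt{\Delta_l}\,f_l,\qquad K=\sum_{l<k}\sqrt{\Delta_l}\,\iota(P_lv,f_l).
\]
Now $J_1\iota(v,f)[\sigma]=N\beta d$ with $\beta=J_1\sqrt p\,\langle f,(\sigma/\sqrt N)^{\otimes(p-1)}\rangle$.
This proves Eq.~\eqref{eq:decomp}, with $E_{\cG}=N\mu^p+J_1K_{\cG}[\sigma]$.
Since $\E[\|P_lv\|^2|\cG]\le l+1$, we have $\E\|K\|\le\sum_l\sqrt{p\Delta_l(l+1)}\le C$.
Parts (i) and (ii) follow.

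The averages in (iii) concentrate by Hoeffding's inequality.
The same inequality shows that, w.h.p.,
\[
\langle t_l,t_n\rangle=\gamma_{\min(l,n)+1}+O(N^{-2/5})\qquad\text{for all }0\le l,n\le k .
\]
The tensors $(t_l-t_{l-1})/\sqrt{\Delta_l}$ with $l<k$ therefore have a Gram matrix within $O(kN^{-2/5+1/8})=O(N^{-1/4})$ of the identity in operator norm.
So each differs from $f_l$ by $O(N^{-1/4})$.
As $\sum_l\sqrt{\Delta_l}\le C$, we get $\|f-t_{k-1}\|=O(N^{-1/4})$.
Also $\|t_k-t_{k-1}\|^2=\Delta_k+O(N^{-2/5})$, so $\|f-t_k\|=O(N^{-1/16})$.
Replacing $f$ by $t_k$ turns $\beta$ into $p\mu^{p-1}$, which proves (iii). \qed

\section{The free energy barrier} \label{app:barrier}

Here we prove Proposition~\ref{prop:barrier}.
For a real function $f$ of the spins, let $\Lambda_S[f]=-F_S/s$, computed for the Hamiltonian $D-s\alpha NA^p-sf$.
Omit the subscript when $S$ is the whole cube.
The case of interest is $f=JY[\,\cdot\,]$.

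We use only the following properties.
$\Lambda_S[f]$ is convex and nondecreasing in $f$, is nondecreasing in $S$, and increases by $t$ when a constant $t$ is added to $f$.
In particular it is $1$-Lipschitz in the maximum norm on $S$.

Condition on $\cG$, and assume the event in Lemma~\ref{lem:decomp}(iii).
All expectations in this appendix are conditional.
Let $\cC'\supset\cC$ be the cell with the constraint on $d$ removed.
It is $\cG$-measurable, and we may assume it is nonempty.
Choose $(w,\omega_1)$ to be $(a,A_1)$ or $(m,\mu_1)$, so that $|\omega_1|\ge\eta_0$.
In both cases $cN\le\|w\|^2\le N$.
Using Eq.~\eqref{eq:stable}, fix $\epsilon_0>0$ with
\begin{equation} \label{eq:eps0}
\theta+2\epsilon_0^2q'(\gamma_*)/J_2^2<1 ,
\end{equation}
and set
\[
Q=\tbinom p2|\mu_1|^{p-2}+\epsilon_0|\omega_1|^{p-2},\qquad\nu=2Qd_1 .
\]
Constants below may depend on $\eta_0$, but not on the cell, $s$, $T$ or $D$.
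We take $d_1\le1$.

\emph{Step 1: linearize on the cell.}
On $\cC$ we have $R=\binom p2\mu_1^{p-2}d_1^2+O(d_1^3)+o(1)$ and $\nu d=2Qd_1^2+O(d_1^3)$.
Therefore
\begin{equation} \label{eq:B1}
\Lambda_{\cC}[E^0+NR]\le\Lambda_{\cC'}[E^0+\nu\,v\cdot\sigma]-N\big(Q+\epsilon_0\eta_0^{p-2}\big)d_1^2+Cd_1^3N+o(N).
\end{equation}

\emph{Step 2: symmetrize $v$.}
Let $u_j=\pm\sqrt{1-m_j^2}$, with fresh independent uniform signs.
Then $u_j$ and $v_j$ have the same mean and variance.
We claim that
\begin{equation} \label{eq:B2}
\E\Lambda_{\cC'}[E^0+\nu\,v\cdot\sigma]\le\E\Lambda_{\cC'}[E^0+\nu\,u\cdot\sigma]+Cd_1^3N .
\end{equation}
Write $G_2=z\otimes(w/\|w\|)^{\otimes(p-1)}+G_2^\perp$, where $z$ is a standard Gaussian vector independent of $G_2^\perp$.
On $\cC'$, the contribution of $z$ to $E^0$ is $\zeta\,z\cdot\sigma+O(h\sum_j|z_j|)$, where
\[
\zeta=J_2\big(\omega_1\sqrt N/\|w\|\big)^{p-1}\ge J_2\eta_0^{p-1}.
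\]
Dropping the error term costs at most $ChN\le Cd_1^3N$ on each side of Eq.~\eqref{eq:B2}.

After this, $z_j$ and $v_j$ enter only through $\zeta z_j+\nu v_j$.
With all other variables fixed, $\Lambda_{\cC'}$ is a $1$-Lipschitz function $\Phi$ of that combination.
The third derivative of $t\mapsto\E\Phi(\zeta z_j+t)$ equals $\zeta^{-2}\E[\Phi'(\zeta z_j+t)(z_j^2-1)]$, and so is bounded by $2/\zeta^2$.
By Taylor's theorem, replacing $v_j$ with $u_j$ costs at most $C\nu^3/\zeta^2$.
Doing this for each $j$ in turn, as in Lindeberg's method, proves Eq.~\eqref{eq:B2}.

\emph{Step 3: hide the reward in the disorder.}
We claim that
\begin{equation} \label{eq:B3}
\E\Lambda_{\cC'}[E^0+\nu\,u\cdot\sigma]\le\E\Lambda[E^0]+NQd_1^2+Cd_1^3N+o(N).
\end{equation}
Let $U$ be the sum of the $\binom p2$ tensors that have $u$ in two slots and $m$ in the others.
Define
\[
S_1=\pm\frac{U}{J_1N^{(p-1)/2}},\qquad S_2=\pm\frac{\epsilon_0\,u\otimes u\otimes w^{\otimes(p-2)}}{J_2N^{(p-1)/2}},
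\]
with the signs of $\mu_1$ and $\omega_1$ respectively (either sign if $\mu_1=0$).
Put $d_u=u\cdot\sigma/N$.
On $\cC'$ we have $J_1S_1[\sigma]+J_2S_2[\sigma]=NQd_u^2+O(hN)$.
Since $\nu d_u\le Qd_u^2+Qd_1^2$, the claim follows once we show
\begin{equation} \label{eq:hide}
\E\Lambda\big[E^0+J_1S_1[\,\cdot\,]+J_2S_2[\,\cdot\,]\big]\le\E\Lambda[E^0]+o(N).
\end{equation}

We make two changes, each costing $o(N)$.
First, replace $S_1$ by $(1-\Pi)S_1$.
To bound the cost, note that $S_1$ is the image of $u\otimes u$ under a linear map of norm $O(N^{-1/2})$.
The diagonal part of $u\otimes u$ has norm at most $\sqrt N$.
The off-diagonal part is centered, with covariance at most twice the identity.
Hence $\E\|\Pi S_1\|^2\le C(1+N^{-1}\operatorname{rank}\Pi)=O(\ln N)$.
Second, set $S_1=S_2=0$ when $|u\cdot m|>N^{2/3}$.
This event has probability at most $N^{-1/3}$, and $|S_i[\sigma]|\le CN$.

The left side of Eq.~\eqref{eq:hide} is now the mean of $\Lambda[E^0]$ after the Gaussian pair $(G',G_2)$ has been shifted by $S(u)=(S_1,S_2)$.
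We compare the shifted and unshifted laws by the second moment method, as is done for spiked matrices~\cite{Perry}.
Their likelihood ratio has second moment $\E\exp\langle S(u),S(u')\rangle$, where $u'$ is an independent copy of $u$.

In $\langle S_1(u),S_1(u')\rangle$, terms that use different pairs of slots contain the factor $(u\cdot m)(u'\cdot m)$, and are $O(N^{1/3})$.
So
\[
\langle S(u),S(u')\rangle\le\frac{\vartheta\,(u\cdot u')^2}{2N}+CN^{1/3},\qquad\vartheta=\frac{p(p-1)}{J_1^2}\Big(\frac{\|m\|^2}N\Big)^{p-2}+\frac{2\epsilon_0^2}{J_2^2}.
\]
The sum $u\cdot u'$ is sub-Gaussian with variance parameter $NV$, where $V=N^{-1}\sum_j(1-m_j^2)^2$.
By Lemma~\ref{lem:decomp}(iii) and Eq.~\eqref{eq:eps0}, $\vartheta V$ is bounded away from $1$ from below.
The second moment is therefore at most $(1-\vartheta V)^{-1/2}e^{CN^{1/3}}$.
The relative entropy $\mathcal D$ of the shifted law with respect to the Gaussian is at most the logarithm of this, so $\mathcal D=O(N^{1/3})$.

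As a function of $(G',G_2)$, $\Lambda[E^0]$ is $J\sqrt N$-Lipschitz.
By Gaussian concentration and the entropy inequality, its mean changes by at most $J\sqrt{2N\mathcal D}=o(N)$.
This proves Eq.~\eqref{eq:hide}.

\emph{Step 4: compare with the full free energy.}
The average of $R$ over $v$ has no term linear in $d$, so it is at most $C\,\E d^2\le C/N$ in absolute value for every $\sigma$.
By convexity and Jensen's inequality,
\begin{equation} \label{eq:B4}
\E\Lambda[E^0+NR]\ge\E\Lambda[E^0]-C .
\end{equation}
Both $\Lambda_{\cC'}[E^0+\nu\,v\cdot\sigma]$ and $\Lambda[E^0+NR]$ are $O(\sqrt N)$-Lipschitz in the Gaussian variables, and change by $O(1)$ when one $v_j$ changes.
By the Gaussian Poincar\'e and Efron--Stein inequalities, their variances are $O(N)$.
The term $J_1K[\sigma]$ is uniformly $o(N)$ w.h.p.
Combining Eqs.~\eqref{eq:B1}, \eqref{eq:B2}, \eqref{eq:B3} and~\eqref{eq:B4}, we obtain w.h.p.
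\[
\Lambda_{\cC}\big[JY[\,\cdot\,]\big]\le\Lambda\big[JY[\,\cdot\,]\big]-N\big(\epsilon_0\eta_0^{p-2}d_1^2-Cd_1^3\big)+o(N).
\]
For $\bar d$ small enough, this is Eq.~\eqref{eq:barrier} with $c_1=\epsilon_0\eta_0^{p-2}/2$.

\emph{The case of $H_0^\delta$.}
Include the two extra terms of $-H_0^\delta$ in $E^0$.
The vector $w$ is then not needed.
In Step 2, use the random field $\delta z$ of Eq.~\eqref{eq:Hdelta}, with $\zeta=\delta$.
In Step 3, shift $W$ by $S_2=\epsilon_0\,u\otimes u/(\delta\sqrt N)$ instead of shifting $G_2$.
This adds exactly $\epsilon_0Nd_u^2$ to $E^0$.
The argument goes through with $Q=\binom p2|\mu_1|^{p-2}+\epsilon_0$, with $\delta$ replacing $J_2$ in Eq.~\eqref{eq:eps0} and in $\vartheta$, and with Lipschitz constant $O(\sqrt N)$.
It gives $c_1=\epsilon_0/2$. \qed

\section{Memory of the marked state} \label{app:memory}

Here we prove Lemma~\ref{lem:memory}.
In this appendix $\Gamma=0$ for SRA and $T=0$ for ARA.
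Let $F^0$ be the free energy of
\[
H^0=-sJG[\sigma]-\Gamma\sum_j\hat\sigma_j^x .
\]
On $\mathcal N$, the diagonal operator $H-H^0$ is at most $3\eta_1N$ in absolute value.
So $F_{\mathcal N}\ge F^0-3\eta_1N$.
Both $F$ and $F^0$ have variance $O(N)$, as in Appendix~\ref{app:barrier}.
It therefore suffices to find $c_0>0$, uniform over $\mathcal R_\eta$, with
\begin{equation} \label{eq:gain}
\E F\le\E F^0-c_0N+o(N),
\end{equation}
and to take $\eta_1=c_0/5$.

\emph{Case 1: $s\ge s_1$.}
The trial configuration $\xi$ gives $\E F\le-sN$.
On the other hand, $\E F^0\ge-sJ\sqrt{2\ln2}\,N-(1-s)N$.
Equation~\eqref{eq:gain} follows from the choice of $s_1$.

In the remaining cases $s<s_1$, so $b\ge b_0\equiv\eta(1-s_1)$.

\emph{Case 2: no transverse field, or a weak one.}
First let $\Gamma=0$ and $T\in[0,1]$.
Write $\mathcal L[f]=T\ln\sum_\sigma e^{f(\sigma)/T}$, which is the maximum at $T=0$, and put $\mathcal P(r)=\E\mathcal L[rG[\,\cdot\,]]$.
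For $r\ge0$ and small $r'>0$,
\begin{equation} \label{eq:pressure}
\mathcal P(r+r')-\mathcal P(r)\ge\mathcal P(r')-\mathcal P(0)\ge\E\ln\Big(2^{-N}\sum_\sigma e^{r'G[\sigma]}\Big)\ge c\,r'^2N .
\end{equation}
The first inequality is convexity, and the second is the power mean inequality.
For the third, take a set of about $e^{\varsigma N}$ configurations with pairwise overlaps at most $1/2$, which exists for small $\varsigma$.
The average over the cube is the average over all gauge transformations of this set.
Jensen's inequality, gauge invariance and Sudakov's minoration then give the lower bound $(c\,r'\sqrt\varsigma-\varsigma)N$.
Choose $\sqrt\varsigma=c\,r'/2$.

Let $z$ be a standard Gaussian vector, and let $b'=b_0/n$ for a large constant $n$.
We have $1-y^p\le p(1-y)$ on $[-1,1]$.
So the increments of $sJG[\sigma]+b'z\cdot\sigma$ have at least the variance of those of $(s^2J^2+b'^2/p)^{1/2}G[\sigma]$.
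The Sudakov--Fernique comparison, which holds for $\mathcal L$ as well as for the maximum~\cite{Chatterjee}, says that larger increments give a larger expectation.
With Eq.~\eqref{eq:pressure} this yields
\[
\E\mathcal L\big[sJG[\,\cdot\,]+b'z\cdot\sigma\big]\ge\mathcal P(sJ)+c\,n^{-4}N .
\]
Replacing $z_j$ by $z_j\mathbf 1\{|z_j|\le n\}$ costs at most $e^{-n^2/2}N$, which is less than half the gain for large $n$.
The truncated fields are centered and lie in $[-b,b]$.
By convexity, replacing them with the independent uniform signs $ba_j$ cannot lower the expectation.
Hence $\E\mathcal L[sJG[\,\cdot\,]+b\,a\cdot\sigma]\ge\mathcal P(sJ)+cN$.

Restricted to $A<0$, this functional is at most $\mathcal L[sJG[\,\cdot\,]]$.
By concentration, the gain therefore survives, up to $o(N)$, when we restrict to $A\ge0$.
On that set $\alpha A^p\ge0$ and $\E[M^p|a]=((1-2x)A)^p+O(N^{-1/2})$.
Jensen's inequality in $\xi$ now gives Eq.~\eqref{eq:gain}.

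A transverse field changes $F$ and $F^0$ by at most $\Gamma N$.
So this also covers ARA with $\Gamma\le\Gamma_0$, for some fixed $\Gamma_0>0$.

\emph{Case 3: ARA with $\Gamma\ge\Gamma_0$.}
Reduce $G[\sigma]$ to a multilinear polynomial.
Let $G_\chi(\sigma)$ be the result of multiplying each monomial of degree $n$ by $\cos^n\chi$.
For small $\chi$, the difference $G[\sigma]-G_\chi(\sigma)$ is a centered Gaussian of variance at most $C\chi^4N$.
Hence
\begin{equation} \label{eq:tilt}
\E\max_\sigma\big|G[\sigma]-G_\chi(\sigma)\big|\le C\chi^2N .
\end{equation}

Let $\Psi$ be the ground state of $H^0$.
It has nonnegative amplitudes and is independent of $(\xi,a)$.
Take the configuration that maximizes $G[\sigma]$, and tilt each spin toward the $x$ axis by an angle $\chi$.
By Eq.~\eqref{eq:tilt}, this trial state gives $\E F^0\le\E F^0|_{\Gamma=0}+C\chi^2N-\Gamma N\sin\chi$.
Also $F^0\ge F^0|_{\Gamma=0}-\Gamma\langle\sum_j\hat\sigma_j^x\rangle_\Psi$.
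Taking $\chi$ small shows that $\E\langle\sum_j\hat\sigma_j^x\rangle_\Psi\ge cN$.

Now rotate $\Psi$ so that, in the Heisenberg picture,
\[
\hat\sigma_j^z\to\cos\chi\,\hat\sigma_j^z+a_j\sin\chi\,\hat\sigma_j^x,\qquad\hat\sigma_j^x\to\cos\chi\,\hat\sigma_j^x-a_j\sin\chi\,\hat\sigma_j^z .
\]
Use the result as a trial state for $H$, and average over $(\xi,a)$.
By Eq.~\eqref{eq:tilt}, the mean of $H^0$ rises by at most $C\chi^2N$.
Each monomial of $M^p$ or $A^p$ averages to a nonnegative multiple of a product of $\hat\sigma^x$ operators.
Such a product has nonnegative expectation in $\Psi$, so these terms can only lower the energy.
The longitudinal field contributes $-b\sin\chi\,\langle\sum_j\hat\sigma_j^x\rangle_\Psi$.
Altogether,
\[
\E F\le\E F^0+C\chi^2N-c\,b_0N\sin\chi ,
\]
and a small fixed $\chi$ gives Eq.~\eqref{eq:gain}. \qed

\end{document}
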